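# How far the local theory of PRAM estimators extends: sharp radii for the Tukey and Cauchy Lasso under Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized robust approximated quadratic $M$-estimators (PRAM) handle asymmetric, heteroscedastic errors in sparse mean regression by letting the robustification parameter $\alpha$ diverge. For re-descending losses, the guarantees of Luo and Gao (2019) cover only stationary points within distance of order $\alpha$ of the true coefficients. We determine how far this region can be enlarged for the Lasso penalty, standard Gaussian covariates, errors with a $k$-th conditional moment ($1<k\le2$), and tuning parameters in the PRAM range. For Tukey's biweight, every stationary point within a small constant times
$$\alpha\min\Big\{\Big(\frac{\alpha}{\lambda\sqrt s}\Big)^{1/2},\ \Big(\frac{n}{s\log p}\Big)^{1/3}\Big\}$$
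has error $O(\lambda\sqrt s)$. This order is sharp when $p$ exceeds a fixed power of $n$. In that case, if the cube root is much the smaller term, there can be $\exp\{cn^{2/3}(s\log p)^{1/3}\}$ local minimizers at a constant multiple of this distance, although the population objective has no spurious stationary point. For the Cauchy loss the radius is $\alpha^2/(\lambda\sqrt s)$, up to a factor that tends to one as the constant in our conditions grows. The matching Cauchy example needs the same condition on $p$ and an extra factor $\log^3 n$ in the sample size.

## 1 Introduction

A robust loss with a fixed tuning constant does not in general estimate a conditional mean when the errors are both skewed and heteroscedastic. Fan, Li and Wang (2017) and Sun, Zhou and Fan (2020) remove this bias by letting the parameter $\alpha$ of the Huber loss diverge. Luo and Gao (2019) extend the idea to re-descending losses, such as Tukey's biweight and the Cauchy loss, and call the resulting procedures PRAM estimators.

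These objectives are non-convex, and their theory is local. It rests on restricted strong convexity (RSC) in a ball around the true vector $\beta^*$, and Theorem 5 of Luo and Gao requires the radius of that ball to be $O(\alpha)$. Their algorithm therefore starts from a Huber–Lasso fit. It remains to be seen how far from $\beta^*$ bad stationary points really begin.

In this paper, we answer this question for the Lasso penalty under standard Gaussian design. Our contributions are the following.

1. We extend the error bound for all stationary points beyond the RSC region, to the radius displayed in the abstract. The errors may be asymmetric and heteroscedastic, with infinite variance.
2. When $p\ge n^K$ for a large constant $K$, we show that this radius has the right order for every smooth loss with rejection point $\alpha$, including Tukey's.
3. For the Cauchy loss we find the radius together with its leading constant. The matching example requires $p\ge n^K$ and $n\ge Ks\log p\,\log^3n$.

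The cube root in the radius cannot be read from the population risk. If $\|\beta^*\|_2=r$, Tukey's loss rejects all but about $m=n\alpha/r$ observations at the origin. The irrelevant covariates can interpolate these observations with $\ell_1$ norm of order $\alpha\sqrt{m/\log p}$, whereas a signal with $s$ equal entries costs $r\sqrt s$. The two costs balance at $r\asymp\alpha\{n/(s\log p)\}^{1/3}$. We prove that the near-interpolating fit has such a small $\ell_2$ norm that all clearly rejected observations stay rejected. This makes it a local minimizer.

**Related Works:** Loh (2017) and Elsener and van de Geer (2019) bound the error of stationary points under local curvature conditions. Mei, Bai and Montanari (2018) and Zhang, Mei, Shi and Xu (2019) treat all stationary points in a ball of fixed radius, with constants that depend on the radius. Our positive results use their idea of testing the gradient against $\beta-\beta^*$. Montanari and Saeed (2026) study local minima of Tukey regression with a fixed loss parameter in a bounded region. Wang, Díaz and Jiang (2026) exhibit a gap between population and sample landscapes for nonsmooth objectives. To our knowledge, no earlier work identifies the distance at which spurious points of a penalized re-descending objective first appear.

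Wang, Donhauser and Yang (2022) proved that minimum-$\ell_1$ interpolation of $m$ noisy observations in dimension $d$ has squared error of order $1/\log(d/m)$. Our Lemma 5 is a counterpart of their upper bound for a non-convex penalized loss and, like their proof, uses Gordon's inequality. A cubic relation between accuracy and sample size, similar to the one in our Lemma 2, appears for hyperplane tessellations in Dirksen, Mendelson and Stollenwerk (2022).

Section 2 gives the setting and Section 3 the results. Section 4 draws their consequences for computation, and Section 5 concludes. The proofs are in the Appendix.

**Notation:** $S$ is the support of $\beta^*$, and $X$ is the design matrix, with rows $x_i^T$ and columns $X_j$. We write $Z$ for a standard normal variable. Positive constants $c,C,c_j,C_j$ depend only on the constant $A$ of Assumption 2. "With probability tending to one" refers to $n\to\infty$, uniformly over the other parameters allowed by the statement.

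## 2 The PRAM method

### 2.1 Model settings

We observe $y_i=x_i^T\beta^*+\epsilon_i$ for $i=1,\dots,n$. Here $p\ge n$, and $\beta^*\in\mathbb R^p$ has at most $s\ge1$ nonzero entries.

**Assumption 1 (Errors and covariates).** The pairs $(x_i,\epsilon_i)$ are i.i.d., with $x_i\sim N(0,I_p)$ and $E(\epsilon_i\mid x_i)=0$. For some $k\in(1,2]$,
$$E\big[\{E(|\epsilon_i|^k\mid x_i)\}^2\big]\le1 .$$

This is the error condition of Luo and Gao, normalized to unit scale. Their Assumption 2(iii) holds for the Tukey and Cauchy losses only with $k\le2$.

### 2.2 Loss functions

Let $\ell_\alpha(u)=\alpha^2\ell(u/\alpha)$ and $\psi=\ell'$.

**Assumption 2 (Loss function).** The function $\ell$ is even and twice continuously differentiable, with $\ell(0)=0$, $\psi'(0)=1$ and $\psi\ge0$ on $[0,\infty)$. The derivative $\psi'$ is Lipschitz, and almost everywhere
$$|\psi(u)|+(1+|u|)\{|\psi'(u)|+|\psi''(u)|\}\le A .$$

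Tukey's biweight, $\psi(u)=u(1-u^2)_+^2$, and the Cauchy loss, $\ell(u)=\frac12\log(1+u^2)$, both qualify.

### 2.3 Lasso-type PRAM estimators

For $R\in[\|\beta^*\|_1,\infty]$, consider the objective
$$F(\beta)=\mathcal L(\beta)+\lambda\|\beta\|_1,\qquad \mathcal L(\beta)=\frac1n\sum_{i=1}^n\ell_\alpha(y_i-x_i^T\beta),\qquad \|\beta\|_1\le R .$$
A feasible $\tilde\beta$ is *stationary* if $\langle\nabla\mathcal L(\tilde\beta)+\lambda z,\beta-\tilde\beta\rangle\ge0$ for some $z\in\partial\|\tilde\beta\|_1$ and all feasible $\beta$. We call a stationary point *spurious* if $\|\tilde\beta-\beta^*\|_2\ge\alpha$.

**Assumption 3 (Tuning parameters).** For a sufficiently large constant $K$,
$$K\Big(\alpha^{1-k}+\frac{\alpha\log p}{n}\Big)\le\lambda\le\frac{\alpha}{K\sqrt s},\qquad n\ge Ks\log p .$$

Write $N=n/\log p$. Theorem 2 of Luo and Gao takes $N^{\zeta/(k-1)}\lesssim\alpha\lesssim N^{1-\zeta}$ and $\lambda\gtrsim N^{-\zeta}$. Every such choice meets our lower bound on $\lambda$ once the constant in $\lambda$ is large enough. The upper bound asks that the target error $\lambda\sqrt s$ be small compared with $\alpha$.

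## 3 Statistical Properties

### 3.1 Estimation Consistency

Define
$$r_{\rm pop}=\alpha\Big(\frac{\alpha}{\lambda\sqrt s}\Big)^{1/2},\qquad r_{\rm int}=\alpha\Big(\frac n{s\log p}\Big)^{1/3},\qquad r_*(s)=\min\{r_{\rm pop},r_{\rm int}\}.$$

**Theorem 1.** *Under Assumptions 1–3, the following hold with probability at least $1-C/p$.*

*(i) Every stationary point with $\|\tilde\beta-\beta^*\|_2\le c\,r_*(s)$ satisfies*
$$\|\tilde\beta-\beta^*\|_2\le C\lambda\sqrt s\qquad\text{and}\qquad\|\tilde\beta-\beta^*\|_1\le C\lambda s. \tag{1}$$
*A local minimizer satisfying (1) exists.*

*(ii) If $\|\beta^*\|_1\le c\,r_*(1)$, then every stationary point satisfies (1).*

The bounds (1) have the same order as those of Luo and Gao. The gain is in the region where they hold.

**Remark 1.** A condition beyond sub-Gaussian covariates is necessary for this gain. Take Rademacher covariates, no noise and $\beta^*=(2\alpha,0,\dots,0)^T$. All residuals at the origin equal $\pm2\alpha$, so the origin is a local minimizer for Tukey's loss.

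### 3.2 Spurious Local Minimizers

Our lower bounds use the following model, which satisfies Assumption 1.

**Example 1.** The covariates are $N(0,I_p)$. The errors are $N(0,\sigma^2)$ with $0\le\sigma\le1$, independent of the covariates. The vector $\beta^*$ has exactly $s$ nonzero entries, each equal to $\pm r/\sqrt s$.

Let $r_0=\alpha^3\log p/(n\lambda^2)$, so that $r_0\,r_{\rm int}^3=r_{\rm pop}^4$.

**Theorem 2.** *Consider Example 1 under Assumptions 2 and 3. Suppose that $\psi=0$ on $[1,\infty)$ and $p\ge n^K$. There are constants $c_2<1<C_2$ with the following properties.*

*(i) If $r\ge C_2\max\{r_0,r_{\rm pop}\}$, then with probability tending to one the origin is a local minimizer of $F$.*

*(ii) If $C_2r_{\rm int}\le r\le c_2r_0$, then with probability tending to one $F$ has at least $2^{n\alpha/(5r)}$ local minimizers $\hat\beta$ with*
$$\hat\beta_S=0,\qquad\|\hat\beta\|_2\le\alpha,\qquad\|\hat\beta\|_1<\|\beta^*\|_1 .$$

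*(iii) At least one of these two ranges contains a value $r\le C\,r_*(s)$.*

These minimizers select no relevant covariate, and their distance from $\beta^*$ lies between $r$ and $2r$. They are feasible for every admissible $R$. Hence the radius in Theorem 1(i) is sharp up to a constant throughout the range of Assumption 3. Taking $s=1$ shows that the threshold in Theorem 1(ii) is sharp as well. At $r=C_2r_{\rm int}$, the count in (ii) is $\exp\{cn^{2/3}(s\log p)^{1/3}\}$.

The population objective behaves differently.

**Proposition 1.** *Consider Example 1 under Assumptions 2 and 3. If $r\le c\,r_{\rm pop}$, then every stationary point of $E\mathcal L(\beta)+\lambda\|\beta\|_1$ on $\mathbb R^p$ lies within $C\lambda\sqrt s$ of $\beta^*$.*

**Remark 2.** Thus, for $r_{\rm int}\ll r\ll r_{\rm pop}$, the minimizers of Theorem 2(ii) have no population counterpart. This window comes from the divergence of $\alpha$. With $\lambda\asymp N^{-1/2}$, it opens exactly when $\alpha\gg(N/s)^{1/6}$.

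### 3.3 The Cauchy Loss

The Cauchy loss never rejects an observation completely, and its radius is larger.

**Theorem 3.** *Let $\ell$ be the Cauchy loss, fix $\eta\in(0,1)$, and suppose Assumption 3 holds with $K$ large enough in terms of $\eta$.*

*(i) Under Assumption 1, with probability at least $1-C/p$, every stationary point with*
$$\|\tilde\beta-\beta^*\|_2\le(1-\eta)\frac{\alpha^2}{\lambda\sqrt s}$$
*satisfies (1). If $\lambda\|\beta^*\|_1\le(1-\eta)\alpha^2$, then on the same event every stationary point satisfies (1).*

*(ii) Consider Example 1 with $p\ge n^K$, $n\ge Ks\log p\,\log^3n$ and*
$$1+\eta\le\frac{\lambda r\sqrt s}{\alpha^2}\le n .$$
*With probability tending to one, $F$ has a local minimizer with $\hat\beta_S=0$, $\|\hat\beta\|_2\le\eta r$ and $\|\hat\beta\|_1<\|\beta^*\|_1$.*

The fastest rate in Luo and Gao is obtained with $\alpha\asymp N^{1/k}$ and $\lambda\asymp\alpha/N$. For that tuning the radii compare as follows.

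| Radius | Order, in units of $\alpha$ |
|---|---|
| RSC region of Luo and Gao | $1$ |
| Tukey–Lasso (Theorems 1 and 2) | $(N/s)^{1/3}$ |
| Population radius $r_{\rm pop}$ (Proposition 1) | $N^{1/2}s^{-1/4}$ |
| Cauchy–Lasso (Theorem 3) | $Ns^{-1/2}$ |

## 4 Implementation of the PRAM estimators

For $R=\infty$, the fixed points of composite gradient descent are exactly the stationary points of $F$. Below the $\ell_1$ thresholds of Theorems 1(ii) and 3(i), any fixed point satisfies (1), however the algorithm was started. The preliminary Huber–Lasso fit is then not needed for the error bound.

Theorems 2 and 3(ii) give signals slightly above these thresholds for which spurious fixed points exist. For those signals, no such guarantee can hold for all starting values. We make no claim about which point is reached from a particular start.

## 5 Discussion

Luo and Gao give a single guarantee for the Tukey and Cauchy losses. Under Gaussian design in high dimension, the regions on which it holds differ by a power of $n/\log p$. For Tukey's loss at the tuning of the table, the limit is set by irrelevant covariates fitting the few observations that the loss accepts.

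We have not determined the leading constant for Tukey's loss, or the radius when $p$ is comparable to $n$. Theorem 1 also applies to scores that decay faster than Cauchy's without vanishing, but we have no matching example for them. Concave penalties and covariate weights are not treated.

## Appendix

Dividing $y_i,\epsilon_i,\beta,\lambda$ and $R$ by $\alpha$ divides $F$ by $\alpha^2$. We therefore **set $\alpha=1$ throughout**. Let $\mu(x)=E(|\epsilon|^k\mid x)$ for the rescaled error. Assumptions 1 and 3 give
$$\{E\mu(x)^2\}^{1/2}+\frac{\log p}n\le\frac\lambda K,\qquad \lambda\sqrt s\le\frac1K. \tag{2}$$
Assumption 3 forces the original $\alpha$ to exceed one, so we still have $\sigma\le1$ in Example 1.

Put $\phi(u)=u\psi(u)\ge0$ and $a=1/(2A)\le1/2$. Then $1/2\le\psi'\le3/2$ on $[-a,a]$.

### A. Establishing uniform bounds on thin slabs

**Lemma 1.** *Let $f:\mathbb R^n\to\mathbb R$ be 1-Lipschitz, $g\sim N(0,I_n)$ and $b\ge1$. With probability at least $1-Cp^{-2}$,*
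$$|f(Xv)-Ef(g)|\le Cb\sqrt{\log p}\qquad\text{whenever }\|v\|_2=1,\ \|v\|_1\le b .$$

*Proof.* We use an argument of Schechtman (2006). For unit vectors $v,v'$, the vectors $U=X(v+v')/2$ and $U'=X(v-v')/2$ are independent. Given $U$, the increment
$$f(Xv)-f(Xv')=f(U+U')-f(U-U')$$
is an odd, 2-Lipschitz function of $U'$. By Gaussian concentration it is sub-Gaussian with parameter $\|v-v'\|_2$.

By Talagrand's theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1), a process with such increments on a subset of the sphere of Gaussian width $w$ oscillates by at most $C(w+u)$, with probability at least $1-2e^{-u^2}$. Here $w\le Cb\sqrt{\log p}$. Take $u=\sqrt{2\log p}$, and apply Gaussian concentration at $v=(1,0,\dots,0)^T$. ∎

**Lemma 2.** *There is a constant $C_1$ such that, with probability at least $1-C/p$,*
$$\#\{i:h/4\le|x_i^Tv|\le h\}\ge chn\qquad\text{and}\qquad\#\{i:|x_i^Tv|\le h\}\le Chn$$
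*for all unit vectors $v$ and all $h\le1$ with $h^3\ge C_1\|v\|_1^2\log p/n$.*

*Proof.* Let $h'$ be the power of two with $h/2<h'\le h$. For $I=[h'/2,h']$ or $I=[-4h',4h']$, define
$$f(z)=\Big\{\sum_i{\rm dist}(z_i,\mathbb R\setminus I)^2\Big\}^{1/2}.$$
This function is 1-Lipschitz, with $Ef(g)^2\asymp nh'^3$ and ${\rm Var}f(g)\le1$. Hence $Ef(g)\asymp(nh'^3)^{1/2}$ when $C_1$ is large.

Apply Lemma 1 with $b^2=8nh'^3/(C_1\log p)$. For large $C_1$ it gives $f(Xv)^2\asymp nh'^3$ for all the vectors $v$ in question. For the first interval, $f(z)^2\le h'^2\,\#\{i:z_i\in I\}$. For the second, $f(z)^2\ge4h'^2\,\#\{i:|z_i|\le2h'\}$. A union bound over the $O(\log n)$ values of $h'$ completes the proof. ∎

### B. Proofs

To prove Theorem 1, we first remove the errors from the directional derivative. Let
$$Q(\Delta)=\frac1n\sum_i\phi(x_i^T\Delta)\ge0 .$$

**Lemma 3.** *With probability at least $1-C/p$, every $\Delta$ with $\|\Delta\|_1\ge1/n$ satisfies*
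$$\langle\nabla\mathcal L(\beta^*+\Delta),\Delta\rangle\ge Q(\Delta)-(C/K)\lambda\|\Delta\|_1 .$$

*Proof.* The left side is the average of $t_i\psi(t_i-\epsilon_i)$, where $t_i=x_i^T\Delta$. We have $t\psi(t-\epsilon)-\phi(t)\ge f_1+f_2$, with
$$f_1(t,\epsilon)=t\{\psi(t-\epsilon)-\psi(t)\}\mathbf 1(|\epsilon|\le1),\qquad f_2(t,\epsilon)=-2A|t|\,\mathbf 1(|\epsilon|>1).$$
Both functions vanish at $t=0$. By Assumption 2, they are $2A\bar\epsilon$-Lipschitz in $t$, where $\bar\epsilon=\min(|\epsilon|,1)$, and $|f_1|\le A$.

Since $E(\epsilon\mid x)=0$ and $1<k\le2$,
$$|E\{\epsilon\mathbf 1(|\epsilon|\le1)\mid x\}|\le\mu(x),\qquad E(\bar\epsilon^2\mid x)\le\mu(x).$$
Taylor's formula then gives $|E(f_l\mid x)|\le C|x^T\Delta|\mu(x)$ for $l=1,2$. By Cauchy–Schwarz and (2), $|Ef_l|\le C\lambda\|\Delta\|_2/K$.

Next let $Y_B=\sup_{\|\Delta\|_1\le B}|\sum_i\{f_l(t_i,\epsilon_i)-Ef_l\}|$, and let $\varsigma_i$ be independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), each of which costs a factor two, give
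$$E\exp\frac{Y_B}{8AB}\le E\exp\Big\|\sum_i\varsigma_i\bar\epsilon_ix_i\Big\|_\infty\le2p\max_j\{E\cosh(\bar\epsilon_1x_{1j})\}^n\le2p\,e^{Cn\lambda/K}.$$
The last step uses $\cosh(\bar\epsilon u)\le1+\bar\epsilon^2\cosh u$, Cauchy–Schwarz and (2). By Markov's inequality and (2), $Y_B\le CBn\lambda/K$ with probability at least $1-p^{-2}$.

A union bound over dyadic $B\in[1/n,2n]$ proves the claim for $1/n\le\|\Delta\|_1\le n$. For $\|\Delta\|_1>n$, the bound for $f_2$ extends by homogeneity, while $|f_1|\le A\le A\lambda\|\Delta\|_1/K$. ∎

**Proof of Theorem 1.** Work on the events of Lemmas 2 and 3. Let $\tilde\beta$ be stationary, and put
$$\Delta=\tilde\beta-\beta^*,\qquad\varrho=\|\Delta\|_2,\qquad M=\min\{\sqrt s\varrho,\ \|\beta^*\|_1\}.$$
If $\|\Delta\|_1<1/n$, then (1) is immediate, so assume otherwise. Testing stationarity at $\beta^*$ gives
$$\langle\nabla\mathcal L(\tilde\beta),\Delta\rangle\le\lambda(\|\beta^*\|_1-\|\tilde\beta\|_1). \tag{3}$$
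By the triangle inequality and sparsity, $\|\beta^*\|_1-\|\tilde\beta\|_1\le\min\{M,\,2M-\|\Delta\|_1\}$. Lemma 3 and $Q\ge0$ now yield
$$\|\Delta\|_1\le4M,\qquad Q(\Delta)\le(1+C/K)\lambda M. \tag{4}$$
We apply Lemma 2 to $v=\Delta/\varrho$, which satisfies $\|v\|_1\le4M/\varrho\le4\sqrt s$. Recall that $\phi(t)\ge t^2/2$ for $|t|\le a$.

*Case $\varrho\le a$.* Taking $h=1$ gives $Q(\Delta)\ge c\varrho^2$. Together with (4), this proves (1).

*Case $\varrho>a$.* The choice $h=a/\varrho$ is allowed if $\varrho M^2\le cn/\log p$, and it then gives $Q(\Delta)\ge c/\varrho$. By (4),
$$\varrho M^2\ge cn/\log p\qquad\text{or}\qquad\varrho M\ge c/\lambda .$$
Since $M\le\sqrt s\varrho$, this forces $\varrho\ge c\,r_*(s)$. Since $\varrho\le4M\le4\|\beta^*\|_1$, it also forces $\|\beta^*\|_1\ge c\,r_*(1)$. With a smaller constant in the theorem, this case is excluded in both (i) and (ii).

For existence, minimize $F$ over the feasible points with $\|\beta-\beta^*\|_2\le a$. The minimizer satisfies (3), hence (1). Since $C\lambda\sqrt s<a$, it is a local minimizer of the original program. ∎

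For the lower bounds we work in Example 1 with $p\ge n^K$. Let $W$ consist of the $d=p-s$ columns of $X$ outside $S$, with rows $w_i^T$. It is independent of $y\sim N(0,\tau^2I_n)$, where $\tau^2=r^2+\sigma^2$. Put $\omega=n\lambda$ and
$$G(\gamma)=nF(0_S,\gamma)=\sum_{i=1}^n\ell(y_i-w_i^T\gamma)+\omega\|\gamma\|_1 .$$
For large $n$,
$$d\,P(|Z|>\sqrt{\log p})\ge p^{1/3}\ge n^2. \tag{5}$$

**Lemma 4.** *Let $\hat\gamma$ be a function of $(y,W)$ and of randomness independent of the data. Put $\hat\psi_i=\psi(y_i-w_i^T\hat\gamma)$. With probability tending to one, the following hold whenever $\hat\gamma$ is a local minimizer of $G$.*

*(a) $\|\hat\psi\|_2\le2\omega/\sqrt{\log p}$.*

*(b) If $|y^T\hat\psi|\le(1-5/\sqrt K)\,\omega r\sqrt s$, then $(0_S,\hat\gamma)$ is a local minimizer of $F$ on $\mathbb R^p$.*

*Proof.* Part (a) follows from the $\ell_1$ quotient property of Gaussian matrices (Wojtaszczyk, 2010), which is quick to verify here. For a fixed unit vector $v$, (5) gives $P(\|W^Tv\|_\infty\le\sqrt{\log p})\le e^{-n^2}$. The unit sphere of $\mathbb R^n$ has a $1/n$-net of size at most $(3n)^n$. All columns of $W$ have norm at most $2\sqrt n$, except with probability at most $pe^{-n/2}$.

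Therefore, with probability tending to one, $\|W^Tv\|_\infty\ge\frac12\sqrt{\log p}\,\|v\|_2$ for all $v\in\mathbb R^n$. A local minimizer satisfies $\|W^T\hat\psi\|_\infty\le\omega$, which proves (a).

For (b), condition on $(y,W,\hat\gamma)$. For $j\in S$, the column $X_j$ is Gaussian with mean $\beta_j^*y/\tau^2$ and covariance at most $I_n$. So, with probability at least $1-2s/n^2$,
$$\max_{j\in S}|X_j^T\hat\psi|\le\frac{|y^T\hat\psi|}{r\sqrt s}+2\sqrt{\log n}\,\|\hat\psi\|_2 .$$
By (a), the last term is at most $4\omega/\sqrt K$. Hence $|\partial_j\mathcal L|<\lambda$ for all $j\in S$ at $(0_S,\hat\gamma)$, and by continuity in a neighbourhood of it. Near this point we then have $F(\beta_S,\gamma)\ge F(0_S,\gamma)\ge F(0_S,\hat\gamma)$. ∎

The next lemma is the main step of the construction. It concerns a fit to $m$ of the observations.

**Lemma 5.** *Let $m\le n$ with $m\to\infty$. Let $y\in[-3,3]^m$ be non-random with $\|y\|_2^2\ge m$, and let $W$ be an $m\times d$ standard Gaussian matrix. There is $c_2\in(0,1)$ such that, if $0<\omega^2\le c_2m\log p$, then with probability tending to one every global minimizer $\hat\gamma$ of*
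$$\sum_{i=1}^m\ell(y_i-w_i^T\gamma)+\omega\|\gamma\|_1$$
*has at most $m/100$ residuals outside $[-a,a]$ and satisfies*
$$\|\hat\gamma\|_1\le C\sqrt{\frac m{\log p}},\qquad\|\hat\gamma\|_2\le C\Big(\frac1{\sqrt{\log p}}+\sqrt{\frac{\log m}m}\Big).$$

*Proof.* Define $t_*$ by $dP(|Z|>t_*)=8m$, and put $\Lambda=\omega/t_*$. By (5), $t_*\ge\sqrt{\log p}$, so $\Lambda\le\sqrt{c_2m}$.

*Step 1: reference residuals.* For $\kappa\ge6/a$, the equation $u+\kappa\psi(u)=y_i$ has a unique solution $u_i^0\in[-a,a]$. It is continuous in $\kappa$, and $|u_i^0|\le2|y_i|/\kappa$. Writing $\psi_i^0=\psi(u_i^0)$, we get $|y_i|/2\le\kappa|\psi_i^0|\le|y_i|$.

For small $c_2$, the intermediate value theorem provides $\kappa$ with
$$\|\psi^0\|_2=\Lambda,\qquad\sqrt m/2\le\kappa\Lambda\le3\sqrt m .$$
In particular $\kappa\ge1/(2\sqrt{c_2})$, so we may assume that $\kappa$ exceeds any given constant. Put $e=\psi^0/\Lambda$. Then
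$$y-u^0=\kappa\Lambda e,\qquad|\psi^0_i|\le\frac3\kappa,\qquad|e_i|\le\frac6{\sqrt m},\qquad V:=\sum_i\ell(u_i^0)+\kappa\Lambda^2\le\frac{Cm}\kappa .$$

*Step 2: the minimum is at most $V$.* With probability tending to one, at least $3m$ columns $W_j$ satisfy $|e^TW_j|>t_*$. Take the first $3m$, and flip signs so that $e^TW_j>t_*$. Their projections on $e^\perp$ are independent standard Gaussian vectors in dimension $m-1$.

By Wendel (1962), the convex hull of these projections misses the origin with probability $P\{{\rm Bin}(3m-1,1/2)\le m-2\}$, which tends to zero. So some convex combination of the signed columns equals $t'e$ with $t'>t_*$. Rescaling it gives $\gamma^0$ with $W\gamma^0=y-u^0$ and $\omega\|\gamma^0\|_1\le\kappa\Lambda^2$.

Consequently every global minimizer $\gamma$, with residuals $u=y-W\gamma$, satisfies
$$\sum_i\ell(u_i)+\omega\|\gamma\|_1\le V. \tag{6}$$
For any pair $(\gamma,u)$ satisfying (6), let $I=\{i:|u_i|\le a\}$. Since $\ell(u)\ge a^2/4$ for $|u|\ge a$,
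$$|I^c|\le Cm/\kappa\le m/100,\qquad\|\gamma\|_1\le C\sqrt m/t_* .$$
Only the $\ell_2$ bound remains.

*Step 3: Gaussian comparison.* Let $g\in\mathbb R^m$, $g'\in\mathbb R^d$ and $Z$ be standard Gaussian, independent of each other and of $W$. For compact $\mathcal A\subset\mathbb R^d\times\mathbb R^m$, the min–max inequality of Gordon (1988), with the maximum taken over the unit sphere of $\mathbb R^m$, gives
$$P\Big\{\min_{(\gamma,z)\in\mathcal A}\big(\|W\gamma-z\|_2+Z\|\gamma\|_2\big)\le0\Big\}\le P\Big\{\min_{(\gamma,z)\in\mathcal A}\big(\big\|z-\|\gamma\|_2\,g\big\|_2-\gamma^Tg'\big)\le0\Big\}.$$
Restrict to $Z\le0$ and exhaust a closed set by compact ones. For every closed $\mathcal A$ we obtain
$$P\{\exists(\gamma,z)\in\mathcal A:W\gamma=z\}\le2P\big\{\exists(\gamma,z)\in\mathcal A:\big\|z-\|\gamma\|_2\,g\big\|_2\le\gamma^Tg'\big\}. \tag{7}$$

Let $H^2=\sum_j(|g_j'|-t_*)_+^2$ and $\Gamma=4\sqrt m/t_*+2\sqrt{\log m}$. With probability tending to one,
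$$\|g\|_2^2\le2m,\qquad H+|e^Tg|\le\Gamma,\qquad\min_{|I|\ge m/2}\ \min_{b\in\mathbb R}\|g_I-be_I\|_2^2\ge c_3m. \tag{8}$$
For the second bound, $P(|Z|>t_*+u)\le e^{-t_*u}P(|Z|>t_*)$ gives $EH^2\le16m/t_*^2$, and $H$ is 1-Lipschitz in $g'$. For the third, the inner minimum stochastically dominates $\chi^2_{|I|-1}$. We then use $P(\chi^2_l\le\theta l)\le(3\theta)^{l/2}$ and a union bound over at most $2^m$ sets.

Apply (7) to the pairs $(\gamma,y-u)$ that satisfy (6) and $\|\gamma\|_2\ge C'\Gamma/\sqrt m$, for a large constant $C'$. It suffices to prove the following deterministic claim on the event (8):

> If $(\gamma,u)$ satisfies (6), $\nu=\|\gamma\|_2>0$, and $q=y-u-\nu g$ satisfies $\|q\|_2\le\gamma^Tg'$, then $\nu\le C\Gamma/\sqrt m$.

*Step 4: proof of the claim.* Since $\gamma^Tg'\le t_*\|\gamma\|_1+\nu H$, inequality (6) gives
$$\sum_i\ell(u_i)+\Lambda\|q\|_2\le V+\Lambda\nu H. \tag{9}$$
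Thus $\|q\|_2\le C\sqrt m+\nu H$. On the other hand, the coordinates in $I$ give $\|q\|_2\ge\nu\sqrt{c_3m}-4\sqrt m$. As $H=o(\sqrt m)$, we conclude that $\nu\le C$ and $\|q\|_2\le C\sqrt m$.

Put $\xi=u-u^0$, so that $q=\kappa\Lambda e-\xi-\nu g$. The projection of $q$ on $e^\perp$ is
$$q^\perp=be-\xi-\nu g,\qquad b=\kappa\Lambda-e^Tq,$$
and $\max_i|be_i|\le C$. For some $c_4\in(0,1)$,
$$\Lambda(\|q\|_2-e^Tq)\ge\frac{\Lambda\|q^\perp\|_2^2}{C\sqrt m}\ge\frac{c_4}\kappa\|q^\perp\|_2^2 .$$
Also $\Lambda e^Tq=\kappa\Lambda^2-\xi^T\psi^0-\Lambda\nu\,e^Tg$. With $D_i=\ell(u_i)-\ell(u_i^0)-\psi_i^0\xi_i$, inequality (9) therefore implies
$$\sum_i\Big\{D_i+\frac{c_4}\kappa(q_i^\perp)^2\Big\}\le\Lambda\nu\Gamma. \tag{10}$$

For $i\in I$, strong convexity on $[-a,a]$ gives $D_i\ge\xi_i^2/4\ge c_4\xi_i^2/\kappa$. The $i$-th summand is then at least
$$\frac{c_4}{2\kappa}(\xi_i+q_i^\perp)^2=\frac{c_4}{2\kappa}(be_i-\nu g_i)^2 .$$
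For $i\notin I$, we have $\ell(u_i)-\ell(u_i^0)\ge a^2/8$ and
$$|\psi_i^0\xi_i|\le\frac3\kappa\big(|q_i^\perp|+\nu|g_i|+C\big)\le\frac1\kappa\Big\{c_4(q_i^\perp)^2+\frac{c_3c_4}8\nu^2g_i^2+C\Big\}.$$
For large $\kappa$, the $i$-th summand is then at least $-c_3c_4\nu^2g_i^2/(8\kappa)$.

By (8), the left side of (10) is at least $c_3c_4\nu^2m/(4\kappa)$. Hence $\nu\le C\kappa\Lambda\Gamma/m\le C\Gamma/\sqrt m$, as claimed. ∎

**Proof of Theorem 2.**

*Part (i).* By Bernstein's inequality, with probability tending to one at most $C(n/r+\log n)$ responses lie in $[-1,1]$. Both $\|\psi(y)\|_2^2$ and $|y^T\psi(y)|$ are then at most $C(n/r+\log n)$. Since $W$ is independent of $y$, with probability tending to one
$$\|W^T\psi(y)\|_\infty^2\le4\log p\,\|\psi(y)\|_2^2\le C\omega^2\Big(\frac{r_0}r+\frac1{K^2}\Big)<\omega^2 .$$
So $0$ is a local minimizer of $G$. Moreover,
$$\frac{|y^T\psi(y)|}{\omega r\sqrt s}\le C\Big(\frac{r_{\rm pop}^2}{r^2}+\frac1K\Big)\le\frac12 .$$
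Lemma 4(b) completes this part.

*Part (ii).* Put $\bar m=n/r$. Since $r\le c_2r_0$ and $\omega\ge K\log p$,
$$\omega^2\le c_2\bar m\log p,\qquad\bar m\ge\log p\to\infty .$$
Let $J_0=\{i:|y_i|\le2\}$ and $J_1=\{i:2<|y_i|\le3\}$. As $r\ge K^{1/3}$ is large, the density of $y_i$ on $[-3,3]$ is within a factor close to one of $(2\pi r^2)^{-1/2}$. Hence, with probability tending to one,
$$|J_0|\ge\bar m,\qquad|J_1|\ge\bar m/2,\qquad|J_0|+|J_1|\le3\bar m,$$
$$\sum_{i\in J_0}y_i^2\ge|J_0|,\qquad\sum_{i\notin J_0}\bar m^{-y_i^2/2}\le\bar m^{-1/2}.$$
The last bound follows from Markov's inequality, because the sum has mean at most $C/\bar m$.

Condition on such a $y$. Using independent coins, draw a uniformly random subset $J'\subset J_1$. Put $J=J_0\cup J'$ and $m=|J|$. Let $\hat\gamma$ be a measurable choice, based only on the rows in $J$, of a global minimizer of
$$G_J(\gamma)=\sum_{i\in J}\ell(y_i-w_i^T\gamma)+\omega\|\gamma\|_1 .$$
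Lemma 5 applies. Since $\log p\ge K\log\bar m$, it gives $\|\hat\gamma\|_2^2\le1/(4\log\bar m)\le1$ with probability tending to one.

The rows $w_i$ with $i\notin J$ are independent of $\hat\gamma$. The conditional probability that $|w_i^T\hat\gamma|\ge|y_i|/2$ for some $i\notin J$ is thus at most
$$2\sum_{i\notin J}\bar m^{-y_i^2/2}\le2\bar m^{-1/2}.$$
Outside this event, every residual with $i\notin J$ exceeds one in absolute value. Then $G-G_J$ is constant near $\hat\gamma$, so $\hat\gamma$ is a local minimizer of $G$, and $\hat\psi$ is supported on $J$.

By Lemma 4(a), Cauchy–Schwarz and Lemma 5,
$$\frac{|y^T\hat\psi|}\omega+\|\hat\gamma\|_1\le C\sqrt{\frac{\bar m}{\log p}}=Cr\sqrt s\,\Big(\frac{r_{\rm int}}r\Big)^{3/2}\le\frac{r\sqrt s}2 ,$$
provided $C_2$ is large. By Lemma 4(b), $(0_S,\hat\gamma)$ is a local minimizer of $F$ with the stated properties.

It remains to count. The construction succeeds with probability tending to one, jointly over the data and $J'$. By Markov's inequality, with probability tending to one over the data, it succeeds for at least half of the $2^{|J_1|}$ subsets.

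For a successful $J'$, the set $\{i\in J_1:|y_i-w_i^T\hat\gamma|\le a\}$ is contained in $J'$ and omits at most $m/100\le|J_1|/10$ of its elements. A given vector $\hat\gamma$ therefore arises from at most
$$\sum_{l\le|J_1|/10}\binom{|J_1|}l\le2^{|J_1|/2}$$
successful subsets. For large $n$, the number of distinct minimizers is at least $2^{|J_1|/2-1}\ge2^{\bar m/5}$.

*Part (iii).* Let $L=C_2/c_2$ and recall that $r_0r_{\rm int}^3=r_{\rm pop}^4$. If $r_0\ge Lr_{\rm int}$, then $r_*(s)=r_{\rm int}$, and $r=C_2r_{\rm int}$ lies in range (ii). Otherwise $r_0^4\le L^3r_{\rm pop}^4$ and $r_{\rm pop}^4\le Lr_{\rm int}^4$. Then $\max\{r_0,r_{\rm pop}\}\le Lr_*(s)$, and $r=C_2Lr_*(s)$ lies in range (i). ∎

**Proof of Proposition 1.** Let $\beta$ be stationary, with $\Delta=\beta-\beta^*\ne0$. The residual $u=y-x^T\beta$ is $N(0,v^2)$, where $v^2=\|\Delta\|_2^2+\sigma^2$, and $E(x\mid u)=-\Delta u/v^2$. Hence $\nabla E\mathcal L(\beta)=\theta\Delta$, with
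$$\theta=E\phi(vZ)/v^2\ge c\min\{1,v^{-3}\}.$$
Stationarity says that $\beta$ is the soft-thresholding of $\beta^*$ at level $\lambda/\theta$. Thus $\|\Delta\|_2\le\min\{r,\lambda\sqrt s/\theta\}$.

If $\|\Delta\|_2\ge1$, this gives $r\ge\|\Delta\|_2\ge c\,r_{\rm pop}$, which is excluded once the constant in the proposition is small. Otherwise $\theta\ge c$, and $\|\Delta\|_2\le C\lambda\sqrt s$. ∎

**Proof of Theorem 3.** Here $\phi(u)=u^2/(1+u^2)$, which increases to one as $|u|\to\infty$. Put $h=K^{-1/4}$.

*Part (i).* We continue the proof of Theorem 1. Either hypothesis gives $\lambda M\le1-\eta$, and it suffices to exclude the case $\varrho>a$. In that case $\varrho\ge c\,r_*(s)\ge cK^{1/3}$. The upper bound of Lemma 2 gives
$$Q(\Delta)\ge(1-Ch)\,\phi(\varrho h)\ge(1-CK^{-1/4})\,\phi(cK^{1/12}).$$
The right side tends to one as $K\to\infty$. For large $K$ this contradicts (4), which gives $Q(\Delta)\le(1+C/K)(1-\eta)$.

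*Part (ii).* By (2), $K\le r\le r\sqrt s\le n^2$. Let $\hat\gamma$ be a measurable minimizer of $G$ over the ball $\|\gamma\|_1\le\eta r\sqrt s/4$. For $\gamma$ in this ball, put $\tau_\gamma=(\tau^2+\|\gamma\|_2^2)^{1/2}\le n^3$. Then
$$y-W\gamma=\tau_\gamma z,\qquad z=\tilde Xv,\qquad\tilde X=(y/\tau,\,W),\qquad v=(\tau,-\gamma)/\tau_\gamma .$$
The matrix $\tilde X$ is standard Gaussian with at most $p$ columns, and $v$ is a unit vector with $\|v\|_1\le2\sqrt s$. So Lemmas 1 and 2 apply uniformly over the ball.

Since $\ell(u)\ge\log\max(|u|,1)$,
$$\ell(\tau_\gamma z_i)\ge\log\tau_\gamma+\log\max(|z_i|,h)-\int_{n^{-3}}^h\mathbf 1(|z_i|\le u)\,\frac{du}u .$$
Apply Lemma 1 to $hn^{-1/2}\sum_i\log\max(|z_i|,h)$. It shows that the average of the middle term is at least $E\log|Z|-CK^{-1/4}$.

For the integral, let $h_0=(4C_1s\log p/n)^{1/3}\le CK^{-1/3}/\log n$. By Lemma 2, the proportion of indices with $|z_i|\le u$ is at most $C(u+h_0)$ for every $u\le1$. The average of the integral is therefore at most $C(h+h_0\log n)\le CK^{-1/4}$. Hence, uniformly over the ball,
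$$G(\gamma)/n\ge\log\tau_\gamma+E\log|Z|+\lambda\|\gamma\|_1-CK^{-1/4}.$$

At the origin, $G(0)/n$ has mean $\log\tau+E\log|Z|+O(1/\tau)$ and variance $O(1/n)$. With probability tending to one, the inequality $G(\hat\gamma)\le G(0)$ thus gives
$$\log(\tau_{\hat\gamma}/\tau)+\lambda\|\hat\gamma\|_1\le CK^{-1/4}.$$
For large $K$ it follows that $\|\hat\gamma\|_2\le\eta r$ and $\lambda\|\hat\gamma\|_1<\eta/4$. Since $\lambda r\sqrt s\ge1$, the point $\hat\gamma$ is interior to the ball, so it is a local minimizer of $G$.

Its first-order condition gives $\hat\gamma^TW^T\hat\psi=\omega\|\hat\gamma\|_1$. Therefore
$$0\le y^T\hat\psi=\sum_i\phi(y_i-w_i^T\hat\gamma)+\omega\|\hat\gamma\|_1\le n(1+\eta/4).$$
Since $\omega r\sqrt s\ge n(1+\eta)$, Lemma 4(b) applies when $K$ is large. ∎

## References

Dirksen, S., Mendelson, S. and Stollenwerk, A. (2022). Sharp estimates on random hyperplane tessellations. *SIAM J. Math. Data Sci.* 4.

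Elsener, A. and van de Geer, S. (2019). Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. *IEEE Trans. Inform. Theory* 65.

Fan, J., Li, Q. and Wang, Y. (2017). Estimation of high dimensional mean regression in the absence of symmetry and light tail assumptions. *J. R. Stat. Soc. B* 79.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* 45.

Luo, B. and Gao, X. (2019). High-dimensional robust approximated M-estimators for mean regression with asymmetric data. arXiv:1910.09493.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.

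Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

Schechtman, G. (2006). Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.* 200.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* 115.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, G., Donhauser, K. and Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*; arXiv:2111.05987.

Wang, P., Díaz, M. and Jiang, L. (2026). Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* 11.

Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* 10.

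Zhang, R., Mei, Y., Shi, J. and Xu, H. (2019). Robustness and tractability for non-convex M-estimators. arXiv:1906.02272.
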